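# ON THE STRONG CONSISTENCY OF MAXIMUM LIKELIHOOD ESTIMATES FOR UNIMODAL DENSITIES BEYOND THE $L_1$-NORM

Claude

*Autonomous unpublished manuscript*

Let $1<p<\infty$ and let $f\in L_p$ be a unimodal density. If the mode is known to be zero, the maximum likelihood estimate converges to $f$ in $L_p$ almost surely iff $\int |x|^{1/p-1}f(x)\,dx<\infty$. This is a case of an integral test which covers all rearrangement invariant norms not dominating the supremum norm, and all densities with known mode which are norm limits of bounded functions. When the $r$ largest factors are deleted from the likelihood, strong $L_p$-consistency holds for all unimodal $f\in L_p$ iff $p\le r+1$ if the mode is known, and iff $p<r+1$ if the mode is unknown and $r\ge1$. The difference at $p=r+1$ is shown by an explicit counterexample.

*Key words and phrases.* Unimodal density, Grenander estimate, peaking, strong consistency, rearrangement invariant norm, deleted likelihood, excess mass.

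## 1. Introduction

The maximum likelihood estimate (m.l. estimate) of a unimodal density with known mode is strongly consistent in $L_1$ (Grenander [8], Robertson [15], Reiss [14]; see also [6], Theorem 8.3). Before his Corollary (4.5), Reiss notes that the estimate has arbitrarily high peaks near the mode infinitely often. He takes this as a reason to look for nothing stronger than $L_1$-convergence. The present paper determines how much more is true.

The limit law of the peak was found by Woodroofe and Sun [20] and, for unbounded densities, by Balabdaoui et al. [1]. Kulikov and Lopuhaä [10] study the distribution of the $L_p$-error for smooth bounded densities, and Söhl [18] treats the $L_2$-error in probability for bounded densities. Shashiashvili [17] admits unbounded densities but uses a weighted square error. For an unknown mode, Birgé [4] gives bounds in $L_1$, and Bickel and Fan [3] make the likelihood bounded by omitting the observation at the mode. We know of no earlier necessary and sufficient condition for almost sure convergence in $L_p$, $1<p<\infty$.

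Section 2 collects auxiliary inequalities. In Section 3 the estimates and their likelihoods are expressed by excess masses. Section 4 gives the integral test for a known mode (see (4.1)). It shows, for instance, that the m.l. estimate of a square integrable density is always consistent in $L_2$ in probability, but need not be so almost surely. In Section 5 the mode is unknown. Theorem (5.1) gives consistency for $p<r+1$, and Example (5.3) shows that this range cannot be enlarged. Thus in $L_2$ one factor has to be deleted if the mode is known, and two if it is not.

Several ideas are borrowed. The deletion of the largest likelihood factors was used for mixtures by Seo and Kim [16]. Excess masses were studied by Müller and Sawitzki [12] and were related to m.l. estimates by Polonik [13]. The test (4.2) has the form of Mori's condition [11] for trimmed sums, and its case $r=0$ is akin to the weighted Glivenko–Cantelli theorem [19]. The martingale decomposition of a norm is due to Yurinskii [21].

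A function $g:\mathbb R\to[0,\infty]$ is unimodal with mode $m$ if it is non-decreasing on $(-\infty,m]$ and non-increasing on $[m,\infty)$. Let $\mathscr H$ be the family of all unimodal probability densities, and $\mathscr H^0$ the subfamily with mode $0$. The variables $X,X_1,X_2,\dots$ are independent with density $f$ and law $P_f$. We discard the null set on which two observations coincide or one is zero. $N_n(A)$ is the number of $i\le n$ with $X_i\in A$, $|A|$ is the Lebesgue measure of $A$, and $u^*$ is the decreasing rearrangement of $|u|$. The integer $r\ge0$ is fixed and $n>r$. The letters $c,C$ denote positive constants which may change from line to line.

(1.1) $\mathscr L_n(g)$ is the product of the $n-r$ smallest of the numbers $g(X_1),\dots,g(X_n)$. A maximizer of $\mathscr L_n$ over a family is an *$r$-deleted m.l. estimate* for that family.

For $r=0$ this is the ordinary m.l. estimate. For $r=1$ and the family $\mathscr H$ it is the proposal of [3].

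(1.2) $\|\cdot\|$ is the norm of a rearrangement invariant Banach function space $E$ on $\mathbb R$ ([2], Chapter 2). Let $\varphi(s)$ be the norm of the indicator of a set of measure $s$, and put $w(s)=\varphi(s)/s$. Then $\varphi$ is non-decreasing and $w$ is non-increasing. *We always assume $\varphi(0+)=0$.* This excludes only norms which dominate a multiple of the supremum norm.

(1.3) A density $f\in E$ is *approximable* if $\|(f-T)^+\|\to0$ as $T\to\infty$.

This means that $f$ is a norm limit of bounded functions. Our estimates are bounded, so the condition is necessary for their consistency. Every density in $L_p$, $p<\infty$, is approximable in $L_p$.

## 2. The analytic background

We start from the Hardy–Littlewood–Pólya principle ([2], Chapter 2, Theorem 4.6).

(2.1) Let $u,v\ge0$ be integrable. If $\int_0^su^*\le\int_0^sv^*$ for all $s>0$, then $\|u\|\le\|v\|$.

Since $\int_0^su^*=\inf_{t>0}\{ts+\int(u-t)^+\}$, the hypothesis holds if $\int(u-t)^+\le\int(v-t)^+$ for all $t>0$.

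(2.2) LEMMA. *For integrable $f,g\ge0$ and $T>0$,*
$$\|g-f\|\le T\varphi(\|g-f\|_1/T)+\|(g-T)^+\|+\|(f-T)^+\|.$$

PROOF. The function $u=|g\wedge T-f\wedge T|$ satisfies $\int_0^su^*\le\min\{Ts,\|g-f\|_1\}$. By (2.1) its norm is at most the first term on the right. ∎

For a finite measure $\mu$ on $(0,\infty)$ let $G\mu$ be the derivative of the least concave majorant of $s\mapsto\mu(0,s]$ on $[0,\infty)$, extended by zero to $\mathbb R$. Put $\Psi(\mu)=\|G\mu\|$. Then

$$\int(G\mu-t)^+=\sup_{s\ge0}\{\mu(0,s]-ts\},\qquad \Psi(\delta_y)=w(y).\tag{2.3}$$

(2.4) LEMMA. *If $a,a'\ge0$ and $\mu(0,s]\le a\nu(0,s]+a'\nu'(0,s]$ for all $s$, then $\Psi(\mu)\le a\Psi(\nu)+a'\Psi(\nu')$.*

PROOF. The function $s\mapsto\int_0^s(aG\nu+a'G\nu')$ is a concave majorant of $\mu(0,s]$, so it is at least $\int_0^sG\mu$. Both integrands are non-increasing, and (2.1) applies. ∎

We shall use three known results.

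(2.5) (Daniels [5].) Let $F_n$ be the empirical distribution function of a sample from a continuous distribution function $F$, and let $K\ge1$. Then $F_n\le KF$ everywhere with probability $1-1/K$.

(2.6) (Freedman [7], Theorem 1.6.) If martingale differences satisfy $|\Delta_i|\le b$ and their conditional variances have sum at most $v$, then $P(\sum\Delta_i\ge x)\le(ev/(bx))^{x/b}$ for $x>0$.

(2.7) (Kochen and Stone [9].) If $\sum P(A_k)=\infty$ and $P(A_j\cap A_k)\le KP(A_j)P(A_k)$ for $j\ne k$, then infinitely many $A_k$ occur with probability at least $1/K$.

## 3. Existence and representation

In this section the sample is fixed. For $m\in\mathbb R$ and $t>0$ define

$$H_m(t)=\max_{I\ni m}\{N_n(I)-t|I|\},\qquad D_m(t)=(H_m(t)-r)^+,\tag{3.1}$$

where $I$ runs through the compact intervals, single points included.

On $(m,\infty)$ let $\gamma_m$ be the left derivative of the least concave majorant of $x\mapsto N_n(m,x]$. Define it on $(-\infty,m)$ by the mirror construction, and put $\gamma_m(m)=\infty$. The set $\{0<\gamma_m<\infty\}$ consists of finitely many half-open intervals $B$, the *steps*. On $B$ we have $\gamma_m=N_n(B)/|B|$, and the end of $B$ farther from $m$ is an observation belonging to $B$.

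For every interval $I\ni m$ we have $N_n(I\setminus\{m\})\le\int_I\gamma_m$, with equality if $I\setminus\{m\}$ is a union of steps. Hence the maximum in (3.1) is attained at $I=\{\gamma_m\ge t\}$, and
$$H_m(t)=N_n\{m\}+\int(\gamma_m-t)^+.$$
Moreover, every unimodal $g$ with mode $m$ satisfies

$$\sum_{X_i\ne m}\frac{g(X_i)}{\gamma_m(X_i)}\le\int g.\tag{3.2}$$

Indeed, if $g$ is the indicator of an interval $I\ni m$, each step $B$ contributes at most $|B\cap I|$ to the sum. The general case follows by integration over the level sets. Equality holds in (3.2) for any real function which is constant on each step and vanishes where $\gamma_m$ does.

Suppose that $N_n\{m\}\le r$. This is true for $m=0$, and for all $m$ if $r\ge1$. The function $H_m$ decreases continuously from $n$ and equals $N_n\{m\}$ for large $t$. Let $\tau_m$ be the least $t$ with $H_m(t)=r$, and put
$$g_m=\frac{\gamma_m\wedge\tau_m}{n-r},\qquad\Lambda(m)=\log\mathscr L_n(g_m).$$
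Then

$$\int\big((n-r)g_m-t\big)^+=D_m(t)\qquad(t>0).\tag{3.3}$$

Letting $t\to0$ shows that $g_m$ is a probability density.

(3.4) PROPOSITION. *Let $N_n\{m\}\le r$ and $N_n\{m'\}\le r$.*

(a) *Up to null sets, $g_m$ is the only maximizer of $\mathscr L_n$ among the unimodal densities with mode $m$.*

(b) $\displaystyle\Lambda(m)-\Lambda(m')=\int_0^\infty\big(D_m(t)-D_{m'}(t)\big)\frac{dt}t.$

(c) *If an interval of length $d>0$ contains $m$ and more than $r$ observations, then $D_m(t)\ge(1-td)^+$ and $\|g_m\|\ge w(d)/n$.*

PROOF. (a) Put $\omega_i=\min\{1,\tau_m/\gamma_m(X_i)\}$. An observation at $m$ has weight zero and is omitted from the weighted sums. The case of equality in (3.2) gives $\sum\omega_i=n-r$.

Let $g$ be a unimodal density with mode $m$ and $\mathscr L_n(g)>0$. Since $0\le\omega_i\le1$, we have $\log\mathscr L_n(g)\le\sum\omega_i\log g(X_i)$. Equality holds for $g=g_m$, because $\omega_i<1$ only where $g_m$ is maximal. Therefore
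$$\log\mathscr L_n(g)-\Lambda(m)\le\sum\omega_i\Big(\frac{g(X_i)}{g_m(X_i)}-1\Big)=(n-r)\Big(\sum_{X_i\neq m}\frac{g(X_i)}{\gamma_m(X_i)}-1\Big)\le0.$$
Equality forces $g(X_i)=g_m(X_i)$ for all $X_i\ne m$. Then $g\ge g_m$ on every step, so $g=g_m$ a.e.

(b) Put $u=(n-r)g_m$. By the case of equality in (3.2),
$$\Lambda(m)=\sum\omega_i\log g_m(X_i)=\int u\log u-(n-r)\log(n-r).$$
If $\varepsilon>0$ is smaller than the positive values of $u$, then (3.3) gives
$$\int_\varepsilon^\infty D_m(t)\frac{dt}t=\int u\log u-(n-r)(1+\log\varepsilon)+\varepsilon|\{u>0\}|.$$
Subtract the same identity for $m'$ and let $\varepsilon\to0$. The integral in (b) converges absolutely, since $|D_m(t)-D_{m'}(t)|\le t|m-m'|$ and both functions vanish for large $t$.

(c) The first inequality follows from (3.1). Its right side equals $\int(d^{-1}1_{[0,d]}-t)^+$, so the second follows from (3.3) and (2.1). ∎

(3.5) THEOREM. *Let $r\ge1$ and $1<p<\infty$. The function $\Lambda$ attains its maximum at an observation, so $r$-deleted m.l. estimates for $\mathscr H$ exist. Each of them equals a.e. some $g_m$ for which $m$ maximizes $\Lambda$. For every such $m$ there is an observation $x$ which maximizes $\Lambda$ and satisfies $\|g_x\|_p\le\|g_m\|_p$.*

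PROOF. Let $x<x'$ be consecutive observations and $m=\theta x+(1-\theta)x'$ with $0<\theta<1$. In (3.1) we may take each end of $I$ to be an observation or $m$. Thus $H_m(t)$ is a maximum of affine functions of $m$, whose limits at $x$ and $x'$ are at most $H_x(t)$ and $H_{x'}(t)$. Hence
$$D_m\le\theta D_x+(1-\theta)D_{x'}.$$
If $m$ lies outside the range of the sample, the same holds with $x=x'$ the nearest observation. The first two assertions now follow from (3.4)(a) and (b).

If such an $m$ maximizes $\Lambda$, then so do $x$ and $x'$, and the displayed inequality is an equality. By (3.3),
$$(n-r)^p\|g_m\|_p^p=p(p-1)\int_0^\infty t^{p-2}D_m(t)\,dt.$$
So $\|g_m\|_p^p$ is a convex combination of $\|g_x\|_p^p$ and $\|g_{x'}\|_p^p$. ∎

Choosing the smallest maximizing observation gives a measurable estimate. The results of Section 5 hold for all choices simultaneously.

## 4. Consistency when the mode is known

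Let $\hat f_n=g_0$ be the $r$-deleted m.l. estimate for $\mathscr H^0$. The ordinary m.l. estimate is $\gamma_0/n$, and $\|\hat f_n-\gamma_0/n\|_1\le2r/n$. By the classical result quoted in Section 1, $\|\hat f_n-f\|_1\to0$ a.s. for every $f\in\mathscr H^0$.

(4.1) THEOREM. *Let $r\ge0$, let the norm be as in (1.2), and let $f\in\mathscr H^0$ be approximable. Then $\|\hat f_n-f\|\to0$ in probability. If*

$$\int_1^\infty u^r\,P\big(w(|X|)>u\big)^{r+1}du<\infty,\tag{4.2}$$

*the convergence is almost sure. Otherwise $\limsup_n\|\hat f_n\|=\infty$ almost surely.*

PROOF. The variables $Y_i=|X_i|$ have the non-increasing density $\bar f(y)=f(y)+f(-y)$ on $(0,\infty)$. Put $\mu_n=\sum_{i\le n}\delta_{Y_i}$. For all $T$,
$$\|\bar f1_{(0,\delta]}\|\le2\|(f-T)^+\|+2T\varphi(\delta).$$
Given $0<\varepsilon<1$, we can therefore fix $\delta>0$ and then $T\ge1/\delta$ such that $\|\bar f1_{(0,\delta]}\|\le\varepsilon$ and $\|(f-T)^+\|\le\varepsilon$.

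An interval of length $s$ containing $0$ contains at most $\mu_n(0,s]$ observations. If $s>\delta$, then $(n-r)Ts>n-r$. Hence, by (3.3),
$$\int\big((n-r)(\hat f_n-T)^+-t\big)^+=D_0\big((n-r)T+t\big)\le\sup_{0\le s\le\delta}\big\{(\mu_n(0,s]-r)^+-ts\big\}.$$
By (2.1) and (2.3), every finite measure $\nu$ with $\nu(0,s]\ge\mu_n(0,s]-r$ for all $s\le\delta$ satisfies

$$(n-r)\|(\hat f_n-T)^+\|\le\Psi(\nu).\tag{4.3}$$

Furthermore, (2.4) and (2.5) give

$$P\big(\Psi(\mu_n|_{(0,\delta]})>Kn\varepsilon\big)\le1/K\qquad(K\ge1).\tag{4.4}$$

Take $K=\varepsilon^{-1/2}$. Convergence in probability then follows from (4.3), (4.4) and (2.2).

Next put $Q(u)=uP(w(Y_1)>u)$. We have $Q(u)\le u$, and $Q(u')\le2Q(u)$ for $u\le u'\le2u$. Thus $\sum_{k\in\mathbb Z}Q(a2^k)^{r+1}$ lies between two constant multiples of $\int_0^\infty Q(u)^{r+1}du/u$, uniformly in $a>0$. This integral is finite iff (4.2) holds.

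*Suppose that (4.2) holds.* For $n=2^k$ put $b=\varepsilon n$ and $W_i=w(Y_i)1\{w(Y_i)\le b\}$. Let $\nu_n$ be the restriction of $\mu_n$ to $\{y\le\delta:w(y)\le b\}$, and let $Z=\Psi(\nu_n)$. Let $Z^{(i)}$ be the same quantity with the $i$th observation omitted. By (2.4), $0\le Z-Z^{(i)}\le W_i$.

Write $E_i$ for conditional expectation given $Y_1,\dots,Y_i$. Since $E_iZ^{(i)}=E_{i-1}Z^{(i)}$, the martingale differences of $Z$ are
$$\Delta_i=E_i(Z-Z^{(i)})-E_{i-1}(Z-Z^{(i)}).$$
The first term lies in $[0,W_i]$. So $|\Delta_i|\le b$ and $E_{i-1}\Delta_i^2\le EW_1^2$. Put $q_k=nEW_1^2/b^2$. Then
$$q_k\le\frac{2n}{b^2}\int_0^bQ(u)\,du=\frac2\varepsilon\int_0^1Q(\theta\varepsilon2^k)\,d\theta,$$
and Jensen's inequality yields $\sum_kq_k^{r+1}<\infty$.

In particular $\operatorname{Var}Z\le q_kb^2=o(b^2)$. By (4.4), $P(Z\le2b)\ge\frac12$, so $EZ\le3b$ for large $k$. Now (2.6) gives
$$P\big(Z>(r+4)b\big)\le(eq_k)^{r+1}.$$
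The probability that more than $r$ of $w(Y_1),\dots,w(Y_n)$ exceed $b$ is at most $(Q(b)/\varepsilon)^{r+1}$. Both bounds are summable in $k$.

Almost surely, therefore, for all large $k$ we have $Z\le(r+4)\varepsilon2^k$, and the measure $\nu_{2^k}$ may be used in (4.3) for every sample size between $2^{k-1}$ and $2^k$. Hence
$$\limsup_n\|(\hat f_n-T)^+\|\le2(r+4)\varepsilon\quad\text{a.s.}$$
As $\varepsilon$ is arbitrary, (2.2) gives almost sure convergence.

*Suppose that (4.2) fails.* Fix $a>0$. For large $k$ divide the indices in $(2^{k-1},2^k]$ into $r+1$ groups whose sizes differ by at most one. The event that each group contains an $i$ with $w(Y_i)>a2^k$ has probability at least $c\min\{1,Q(a2^k)\}^{r+1}$. These events are independent and their probabilities have infinite sum, so a.s. infinitely many occur.

When one occurs, choose such an index in each group and let $y$ be the largest of the chosen $Y_i$. Then $[-y,y]$ contains more than $r$ observations. By (3.4)(c),
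$$\|\hat f_{2^k}\|\ge2^{-k}w(2y)\ge2^{-k-1}w(y)>a/2.$$
Since $a$ is arbitrary, the proof is complete. ∎

(4.5) COROLLARY. *Let $1<p<\infty$ and $f\in\mathscr H^0\cap L_p$. Then $\|\hat f_n-f\|_p\to0$ a.s. iff*
$$\int_{-1}^1\big(|x|^{1/p}f(x)\big)^{r+1}\frac{dx}{|x|}<\infty.$$
*This holds for all $f\in\mathscr H^0\cap L_p$ iff $p\le r+1$.*

PROOF. Here $w(s)=s^{1/p-1}$, so (4.2) becomes
$$\int_0^1\Big(s^{1/p-1}\int_0^s\bar f\Big)^{r+1}\frac{ds}s<\infty.$$
This is equivalent to the stated condition, by $\int_0^s\bar f\ge s\bar f(s)$ in one direction and Hardy's inequality in the other.

Since $|x|^{1/p}f(x)\le\|f\|_p$, the condition holds when $p\le r+1$. If $p>r+1$, take $f$ proportional to $x^{-1/p}(\log(1/x))^{-1/(r+1)}$ on an interval $(0,x_0]$ on which this function decreases. Then $f\in L_p$ and the integral diverges. ∎

The next result shows that a norm in which the ordinary m.l. estimate is always strongly consistent must be, locally, a Lorentz norm.

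(4.6) COROLLARY. *Let $r=0$ and let the norm be as in (1.2). Then $\|\hat f_n-f\|\to0$ a.s. for every approximable $f\in\mathscr H^0$ iff there is a constant $C$ such that*
$$\int_0^1u^*w\le C\|u\|\qquad\text{for all }u\in E.$$
*In that case $\|u\|$ is equivalent to $\int_0^1u^*w$ for functions which vanish outside a set of measure one.*

PROOF. For $r=0$, condition (4.2) reads $\int_0^1\bar fw<\infty$. Since $\bar f\le2f^*$ a.e., the inequality is sufficient.

If it fails, there are bounded non-increasing $u_k\ge0$ on $(0,1]$ with $\|u_k\|\le2^{-k}$ and $\int_0^1u_kw\ge1$. A multiple of $\sum u_k$ is then an approximable density in $\mathscr H^0$ which violates (4.2).

Finally, $\varphi(s)=sw(s)\le\int_0^sw$. Integration over the level sets of $u$ gives $\|u\|\le\int_0^\infty u^*w$. ∎

Even for the uniform density, no fixed $r$ is enough for all norms.

(4.7) COROLLARY. *Let $\alpha>0$, and let $\|\cdot\|$ be the Luxemburg norm of a Young function which equals $\exp(u^\alpha)$ for large $u$. Let $f\in\mathscr H^0$ be bounded. Then $\|\hat f_n-f\|\to0$ a.s. iff $\alpha<r+1$.*

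PROOF. For small $s$ we have $\varphi(s)=(\log(1/s))^{-1/\alpha}$ and $P(|X|\le s)\asymp s$. Hence $P(w(|X|)>u)\asymp u^{-1}(\log u)^{-1/\alpha}$ as $u\to\infty$. Apply (4.1). ∎

## 5. Consistency when the mode is unknown

Let $r\ge1$, and let $\tilde f_n$ denote any $r$-deleted m.l. estimate for $\mathscr H$.

(5.1) THEOREM. *Let $r\geq 1$ and $1<p<\infty$.*

(a) *If $p<r+1$, then $\|\tilde f_n-f\|_p\to0$ a.s. for every $f\in\mathscr H\cap L_p$.*

(b) *If $p\ge r+1$, there is an $f\in\mathscr H^0\cap L_p$ with compact support for which $\limsup_n\|\tilde f_n\|_p=\infty$ a.s., however the maximizers are chosen.*

We prove (a) by means of a bound which is uniform over all modes. Part (b) is Example (5.3). Put $D_n^*(t)=\sup_mD_m(t)$, computed from the first $n$ observations.

(5.2) LEMMA. *If $1<p<r+1$ and $f\in L_p$, then a.s.*
$$\lim_{T\to\infty}\limsup_n\frac1n\int_T^\infty t^{p-2}D_n^*(nt)\,dt=0.$$

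PROOF. The function $D_n^*$ is non-increasing, and $D_j^*(jt)\le D_n^*(nt/2)$ for $n/2<j\le n$. We may therefore let $n$ and $t$ run through $\{1,2,4,\dots\}$ and replace the integral by $\sum_{t\ge T}t^{p-1}D_n^*(nt)$.

Put $\kappa=1/(2e)$ and $f_t=f1\{f\le\kappa t\}$. Let $N_n^t$ count only the observations with $f(X_i)\le\kappa t$. Then
$$D_n^*(nt)\le N_n\{f>\kappa t\}+U_{n,t},\qquad U_{n,t}=\sup_I\big(N_n^t(I)-nt|I|-r\big)^+.$$
By the strong law of large numbers,
$$\frac1n\sum_{t\ge T}t^{p-1}N_n\{f>\kappa t\}\le\frac Cn\sum_{i\le n}f(X_i)^{p-1}1\{f(X_i)>\kappa T\}\to C\int_{f>\kappa T}f^p\quad\text{a.s.}$$
The limit tends to zero as $T\to\infty$. It remains to treat $U_{n,t}$.

For an integer $k\ge r+1$ let $A(n,t,k)$ be the event that $N_n^t(I)\ge k$ for some interval of length $h=k/(nt)$. Put $a(x)=h^{-1}\int_x^{x+h}f_t$, so that $a\le\kappa t$ and $\|a\|_{r+1}\le\|f_t\|_{r+1}$. Selecting the leftmost of $k$ observations and then using Hölder's inequality, we obtain
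$$P(A(n,t,k))\le n\int f_t\frac{(nha)^{k-1}}{(k-1)!}\le ne^k\kappa^{k-1-r}t^{-r}\int f_ta^r\le C2^{-k}\rho\beta_t,$$
where
$$\rho=\frac n{t^{p-1}},\qquad\beta_t=t^{p-1-r}\int f_t^{r+1}.$$
Because $p<r+1$,
$$\sum_t\beta_t=\int f^{r+1}\sum_{t\ge f/\kappa}t^{p-1-r}\le C\int f^p<\infty.$$

Fix $\varepsilon>0$. For given $t$ the values of $\rho$ form a geometric progression with ratio $2$, so $\sum_n\rho2^{-\varepsilon\sqrt\rho}$ is bounded uniformly in $t$. Hence the probabilities of all $A(n,t,k)$ with $k\ge\max\{r+1,\varepsilon\sqrt\rho\}$ have a finite sum. Almost surely none of these events occurs for large $n$.

If an interval gives a positive value in the definition of $U_{n,t}$, then $k=N_n^t(I)\ge r+1$ and $A(n,t,k)$ occurs. For large $n$ and all $t$ we thus have $U_{n,t}\le\varepsilon\sqrt\rho\;1\{\rho>\varepsilon^{-2}\}$. Consequently
$$\frac1n\sum_tt^{p-1}U_{n,t}\le\varepsilon\sum_{t:\,\rho>\varepsilon^{-2}}\rho^{-1/2}\le C\varepsilon^2,$$
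with $C$ depending only on $p$. ∎

PROOF OF THEOREM (5.1)(a). By translation we may assume $f\in\mathscr H^0$. Fix a sample sequence for which (5.2) holds and
$$\varepsilon_n=\sup_I|N_n(I)/n-P_f(I)|\to0.$$
Write $\tilde f_n=g_m$, where $m=m_n$ maximizes $\Lambda$, and put
$$d_n(t)=\frac{D_m(nt)-D_0(nt)}n,\qquad e(t)=\int(f-t)^+.$$
The supremum of $P_f(I)-t|I|$ is $e(t)$, whether or not $I$ is required to contain $0$. Therefore $H_0(nt)/n\ge e(t)-\varepsilon_n$ and $d_n(t)\le2\varepsilon_n$.

We need a better bound for small $t$. Choose $a$ with $P_f[-a,a]>\frac34$. For large $n$ and $t\le1/(4a)$ we have $H_0(nt)\ge n/4$, while an interval disjoint from $[-a,a]$ contains at most $n/4$ observations. Every other interval can be made to contain $0$ by adding a length at most $a$. Hence $d_n(t)\le at$ for these $t$.

For $t\ge1$ we use $d_n(t)/t\le t^{p-2}D_n^*(nt)/n$ and (5.2). The three bounds give $\int_0^\infty d_n^+(t)\,dt/t\to0$. By (3.4)(b), $\int_0^\infty d_n(t)\,dt/t\ge0$. It follows that
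$$\int_0^\infty|d_n(t)|\frac{dt}t\to0.$$

Put $h_n=(1-r/n)\tilde f_n$ and $I_t=\{h_n\ge t\}$. Either $I_t$ attains the maximum $H_m(nt)$, or $I_t$ is empty and $D_m(nt)=0$. In both cases $P_f(I_t)-t|I_t|\ge D_m(nt)/n-\varepsilon_n$. So
$$\int_{I_t\triangle\{f\ge t\}}|f-t|=e(t)-P_f(I_t)+t|I_t|\le|d_n(t)|+2\varepsilon_n+r/n.$$
The integral of the left side over $0<t<T$ is at least $\frac12\int(h_n\wedge T-f\wedge T)^2$. Thus $h_n\wedge T\to f\wedge T$ in $L_2$ for every $T$. Dominated convergence gives $\int(f-h_n)^+\to0$. Since $\int h_n\le1$, we obtain $\|h_n-f\|_1\to0$.

Finally, $y^p\le C\int_T^\infty t^{p-2}(y-t)^+dt$ for $y\ge2T$. By (3.3),
$$\|(h_n-2T)^+\|_p^p\le\frac Cn\int_T^\infty t^{p-2}D_n^*(nt)\,dt.$$
The assertion follows from (5.2) and (2.2). ∎

For part (b) it is not enough to find $r+1$ observations close together. We must also show that the likelihood puts the mode there. For the following density a cluster can attract the mode from anywhere among roughly the first $(\log\log n)^{1/3}$ order statistics. This freedom, which is absent when the mode is known, makes the relevant series diverge at $p=r+1$.

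(5.3) EXAMPLE. Let $r\ge1$, $p\ge r+1$ and $x_0=\exp(-e^e)$. Put
$$\ell(x)=\Big(\log\tfrac1x\cdot\log\log\tfrac1x\cdot\big(\log\log\log\tfrac1x\big)^2\Big)^{-1/p}.$$
Let $f$ be the density proportional to $x^{-1/p}\ell(x)$ on $(0,x_0]$, with $f(0)=\infty$ and $f=0$ elsewhere. Then $f\in L_p$. We show that $\limsup_n\|\tilde f_n\|_p=\infty$ a.s.

On $(0,x_0)$ we have $-1/p\le xf'(x)/f(x)\le-1/(2p)$. So $f\in\mathscr H^0$, and its distribution function $F$ is concave on $[0,\infty)$. As $p\ge2$, it also follows that for $0<\theta\le1$ and $0<x\le x_0$

$$\theta^{1-1/(2p)}F(x)\le F(\theta x)\le\theta^{1/2}F(x),\qquad xf(x)\le F(x)\le2xf(x).\tag{5.4}$$

The variables $V_i=nF(X_i)$, $i\le n$, are uniform on $[0,n]$. Let $M$ be their counting measure. Given $K\ge1$, call the sample *regular* if
$$\min_iV_i\ge1/K\quad\text{and}\quad|M[0,v]-v|\le K(1+v)^{2/3}\quad(0\le v\le n).$$
Call $X_i$ *isolated* if $|V_i-V_j|\ge K^{-1}(1+V_i)^{-2}$ for all $j\ne i$.

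(5.5) LEMMA. *There is a constant $C_0=C_0(K,p,r)$ such that every regular sample has the following properties.*

(a) *If $X_i$ is isolated, then $\Lambda(X_i)-\Lambda(0)\le C_0$.*

(b) *If $0<x\le x_0$, $v=nF(x)\ge1$ and $[x,x+d]$ contains more than $r$ observations, then $\Lambda(x)-\Lambda(0)\ge\log(x/d)-C_0v^2$.*

PROOF. We use (3.4)(b). Only intervals contained in $[0,\infty)$ need be considered.

(a) Put $m=X_i$, $v=V_i$, $s=v/m$ and $z=(1+v)^{2/3}$, and substitute $t=\lambda s$. Let $\theta=5^{-2p}$ and $\eta=(\theta/2)^{1/2}$. By concavity, $nF(a)\ge sa$ for $0\le a\le m$, and $nF(b)\le sb$ for $b\ge m$.

First let $\lambda\le1+\eta$. For $I=[a,b]\ni m$,
$$N_n(I)-t|I|\le H_0(t)+ta-N_n[0,a).$$
With $u=nF(a)\le v$ we have $ta\le\lambda u$ and $N_n[0,a)\ge(u-Kz)^+$. Hence
$$D_m(t)-D_0(t)\le\min\{\lambda v,\ (\lambda-1)^+v+Kz\}.$$
Use the first bound for $\lambda\le1/(1+v)$ and the second one otherwise. This range then contributes at most $\eta^2v+Cz\log(2+v)$ to $\Lambda(m)-\Lambda(0)$.

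Next let $\lambda\ge1+\eta$. The image of $I\ni m$ under $nF$ is an interval which contains $v$ and has length $l\le s|I|$. By regularity,
$$N_n(I)-t|I|\le2K(1+v+l)^{2/3}-(\lambda-1)l\le Cz-(\lambda-1-\eta)l.$$
Thus $D_m(t)\le Cz$. If $I$ contains a second observation, then $l\ge K^{-1}(1+v)^{-2}$. Since $r\ge1$, it follows that $D_m(t)=0$ for $\lambda\ge C(1+v)^3$. So $D_m$ contributes at most $Cz\log(2+v)$ on this range.

Finally, (5.4) gives $nF(\theta m)\ge5\theta v$. For $2\le\lambda\le4$ the interval $[0,\theta m]$ therefore shows that $D_0(t)\ge\theta v-Kz-r$. Altogether
$$\Lambda(m)-\Lambda(0)\le(\eta^2-\theta\log2)v+C(1+v)^{2/3}\log(2+v).$$
The coefficient of $v$ is negative, so the right side is bounded above.

(b) Put $s=v/x$. Since $D_0(t)-D_x(t)\le tx$, the range $t\le2s$ contributes at least $-2v$.

Let $t=\lambda s$ with $\lambda\ge2$, let $b\ge0$, and put $u=nF(b)$. By concavity $sb\ge u-v$, so
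$$N_n[0,b]-tb\le u+K(1+u)^{2/3}-2(u-v)\le Cv.$$
If $[0,b]$ contains an observation, then $u\ge1/K$ and $N_n[0,b]\le Cu$. Concavity and (5.4) give $b/x\ge\min\{u/v,(u/v)^2\}$, whence $tb\ge\lambda u/(Kv)$. Thus $D_0(t)\le Cv$, and $D_0(t)=0$ for $\lambda\ge Cv$. It follows that $\int_{2s}^\infty D_0(t)\,dt/t\le Cv^2$.

On the other hand, (3.4)(c) gives
$$\int_{2s}^\infty D_x(t)\frac{dt}t\ge\log\frac1{2sd}-1=\log\frac xd-\log(2v)-1.$$
Combining the three bounds proves (b). ∎

We return to the example. Fix $\varepsilon>0$ and put $q=p/(p-1)$. For large $n=2^k$ let
$$d=\varepsilon n^{-q},\qquad R=(\log\log n)^{1/3},\qquad\ell_n=\ell(1/n),\qquad B_n=\{x:1\le nF(x)\le R\}.$$
Constants may now depend on $\varepsilon$. By (5.4), $F(x)\asymp x^{1/q}\ell(x)$. Uniformly for $x\in B_n$ we have $\log(1/x)\asymp\log n$, and hence $\ell(x)\asymp\ell_n$. With $v=nF(x)$ this gives

$$x/d\asymp v^q\ell_n^{-q},\qquad nd\,f(x)\asymp v^{1-q}\ell_n^q.\tag{5.6}$$

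In particular $\log(x/d)\ge c\log\log n$, which is of larger order than $R^2$.

For an index $i\in(n/2,n]$ and a set $S$ of $r$ further indices in $(n/2,n]$, define
$$\Gamma_{i,S}=\{X_i\in B_n,\ \ X_j\in[X_i,X_i+d]\text{ for all }j\in S\},\qquad\pi_n=\sum_{i,S}P(\Gamma_{i,S}).$$
For large $n$ and $x\in B_n$ we have $P_f[x,x+d]\ge d\,f(x)/2$. The assumption $p\ge r+1$ gives $rq\le p$ and $r(q-1)\le1$. So (5.6) yields
$$\pi_n\ge c\int_1^R\big(v^{1-q}\ell_n^q\big)^rdv\ge c\,\ell_n^p\log R\ge\frac c{k\log k\,\log\log k}.$$
Hence $\sum_k\pi_{2^k}=\infty$.

Let $A_{i,S}$ be the part of $\Gamma_{i,S}$ on which the sample is regular and every $X_j$ with $j\le n$, $j\notin S\cup\{i\}$, is isolated. We claim that for a large $K$, depending only on $r$,

$$P(A_{i,S})\ge\tfrac12P(\Gamma_{i,S}).\tag{5.7}$$

Condition on the $r+1$ observations of the cluster. Their $V$-values are at least $1$, and the remaining $V_j$ are independent and uniform on $[0,n]$. The probability that one of these lies within $1/K$ of $0$ or of a cluster value is at most $(2r+3)/K$. The probability that two of them violate the isolation inequality is at most $2K^{-1}\int_0^\infty(1+v)^{-2}dv=2/K$.

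Let $M'$ count the remaining $V_j$, and put $\xi(v)=M'[0,v]-EM'[0,v]$. Then
$$P\Big(\sup_{v\le u}|\xi(v)|>y\Big)\le Cu/y^2\qquad(0<u\le n).$$
For $u\le n/2$ this is Doob's inequality for the martingale $\xi(v)/(1-v/n)$, and the other half of $[0,n]$ is handled by symmetry. Apply it with $u=\min\{2^j,n\}$ and $y=\frac K42^{2j/3}$ for $j\ge0$. Except with probability $C/K^2$, we obtain $|\xi(v)|\le\frac K2(1+v)^{2/3}$ for all $v$. Since $M[0,v]-v$ differs from $\xi(v)$ by at most $r+1$, (5.7) follows.

Fix such a $K$ and let $n$ be large. On $A_{i,S}$, Lemma (5.5) and (5.6) give
$$\Lambda(X_i)-\Lambda(0)\ge c\log\log n-C_0R^2>C_0\ge\Lambda(X_j)-\Lambda(0)\qquad(j\notin S\cup\{i\}).$$
Thus every observation which maximizes $\Lambda$ lies in $[X_i,X_i+d]$. By (3.4)(c),

$$\|g_m\|_p\ge d^{-1/q}/n=\varepsilon^{-1/q}\quad\text{for every observation }m\text{ which maximizes }\Lambda.\tag{5.8}$$

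By (5.6), the $V$-values of the cluster differ by at most $C\ell_n^q=o(R^{-2})$, so its members are not isolated. On $A_{i,S}$ the cluster is therefore exactly the set of non-isolated observations, and $X_i$ is its least member. Hence the events $A_{i,S}$ are disjoint, and their union $A_n$ has probability at least $\pi_n/2$.

The unions $\Gamma_n=\bigcup_{i,S}\Gamma_{i,S}$, $n=2^k$, are independent, since they involve disjoint sets of indices. As $A_n\subset\Gamma_n$,
$$P(A_n\cap A_{n'})\le\pi_n\pi_{n'}\le4P(A_n)P(A_{n'})\qquad(n\ne n').$$
By (2.7), (5.8) holds for infinitely many $n$ with probability at least $\frac14$. This event is invariant under finite permutations of the observations, so its probability is one by the Hewitt–Savage law. By (3.5), the bound in (5.8) extends to every $r$-deleted m.l. estimate. Letting $\varepsilon\to0$ along a sequence completes the example and the proof of (5.1)(b). ∎

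For $p=r+1$ the estimate with known mode is strongly consistent in $L_p$ at this same density, by (4.5). The failure is then due to the estimation of the mode alone. We do not know whether $\|\tilde f_n-f\|_p\to0$ in probability for every $f\in\mathscr H\cap L_p$ when $p\ge r+1$.
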